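# Exact Graphical Limits of Link Detection Without False Positives in Recursive Linear Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Mixed Delay (MD) algorithm of Dimovska and Materassi reconstructs linear networks that have a delay in every loop. Given the exact output spectrum it reports no false link, but it can miss true ones. We determine which links can be guaranteed when the dynamics range over everything a given multi-arrowed graph allows, zero transfer functions included. Some method without false positives guarantees a link if and only if the link avoids three graphical patterns. For each pattern we construct two networks with the same outputs, only one of which has the link. One pattern hides a bridge, whatever its transfer function. A similar criterion settles which arrows can always be oriented, and it holds with all arrows required to be present. We also characterize the links that MD itself guarantees. MD is exact for all allowed dynamics only on graphs with at most $3(n-1)/2$ links, where $n$ is the number of nodes, while the optimal guarantee covers complete skeletons with $n/2$ direct feedthroughs. MD can fail on a tree, and it can return the empty graph on a dense network that Granger causality recovers exactly.**

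***Index Terms*—Granger causality, graphical models, identifiability, system identification, Wiener filtering.**

## NOTATION

- $V=\{1,\dots,n\}$: Node set.
- $y_k,\ e_k$: Output and noise of node $k$.
- $H(\infty)$: Direct feedthrough of $H(z)$.
- $i\to j$: Arrow of either type from $i$ to $j$.
- $F$: Subgraph of single-headed arrows; $F-i$ omits node $i$.
- $\mathcal N(G)$: Admissible networks represented by $G$.
- $\langle\cdot,\cdot\rangle,\ \|\cdot\|$: Covariance and the induced norm.

## I. INTRODUCTION

The interconnections of a dynamic system often have to be inferred from passive measurements. For linear networks with strictly causal couplings, Granger causality recovers every link, whatever the transfer functions are [1], [2]. Direct feedthroughs remove this guarantee, because different networks can then generate the same outputs.

Dimovska and Materassi [3] showed that half of the guarantee survives. If every feedback loop contains a delay, their MD algorithm has no false positives in the limit of infinite data. They left open the conditions that lead to false negatives, noting that these depend on transfer functions which the user rarely knows. In [4] they gave a triangle on which no method can be exact, and they asked for the widest structural classes that allow exact reconstruction. For triangle-free networks without two-node loops, their method returns either the correct topology or a flagged subgraph. Their later work [5] shows that false negatives are avoided outside a parameter set of measure zero.

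Generic statements of this kind rest on faithfulness, that is, on the absence of cancellations [6]. Even in static models, a large share of the parameters can lie close to a cancellation [7]. Results that hold for all parameters are more specialized. Drton *et al.* [8] characterize, for a static acyclic model and one conditioning set, when the minor expressing a conditional independence is a monomial. Kinnear and Mazumdar [9] give a topological condition under which pairwise Granger tests suffice. Reale *et al.* [10] analyze exact cancellation in two-node autoregressions with a feedthrough. To our knowledge, no necessary and sufficient graphical condition is known for the networks of [3], either for MD or for arbitrary methods.

This article gives both conditions. A method receives the exact spectrum, does not know the graph, and must avoid false positives on the whole model class of [3].

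1. Theorem III.7 characterizes the links that some such method detects in every network represented by a given graph. As in [3], a representation may contain arrows that the network does not use. The limit is attained by running the MD tests with the past of all processes retained.
2. Theorem III.8 characterizes the arrows whose direction can be certified in every network with a given *perfect* representation.
3. Theorem IV.1 characterizes the links guaranteed by MD, in the sense of item 1. Corollary IV.2 shows that the gap between MD and the limit is linear versus quadratic in the number of nodes.

Section II fixes the model and the tests. Section III establishes the limit for all methods, and Section IV treats MD. Section V gives examples and Section VI concludes. The longer constructions are in the Appendix.

## II. PRELIMINARY NOTIONS

### A. Graphs and Networks

A multi-arrowed graph $G$ has single-headed and double-headed arrows [3]. We also call single-headed arrows *instantaneous*. The graph is *recursive* if its instantaneous subgraph $F$ has no directed loop. All graphs below are recursive. Double-headed self-loops are allowed, but they are ignored in all graphical conditions.

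A *link* is an unordered pair of nodes joined by at least one arrow, and the links form the *skeleton*. A *path* is a sequence of distinct nodes joined by specified arrows, which may point either way. A *cycle* is a closed path with at least three nodes. A *chain* is a path whose arrows all point forward. A *sink* of a subgraph is a node that no arrow of that subgraph leaves. Unless qualified, "parent" and "child" refer to arrows of either type.

Transfer functions and spectra are real-rational. A transfer function is *causal* if it has no pole in $|z|\ge1$, including infinity. It is *strictly causal* if it also vanishes at infinity.

*Definition 1 (Admissible network):* A linear dynamic influence model $y=H(z)y+e$ is admissible if:

1. $H$ is causal, and $(I-H_{JJ})^{-1}$ is causal for every $J\subseteq V$;
2. the spectrum of $e$ is diagonal, finite, and positive definite on the unit circle;
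3. the graph of $H(\infty)$ has no directed loop or self-loop.

These are the causal, causally well-posed, topologically detectable, recursive models of [3]. For causal $H$, condition 1 is automatic when there is no directed loop. When there is exactly one, with gain $L$, it says that $1/(1-L)$ is causal.

*Definition 2 (Representation [3]):* An admissible network belongs to $\mathcal N(G)$ if $H_{ji}=0$ whenever $G$ has no arrow $i\to j$, and $H_{ji}(\infty)=0$ whenever $G$ has no single-headed arrow $i\to j$. The representation is *perfect* if both converses hold. The links and arrows of a network are those of its perfect representation.

### B. Wiener Filters and Tests

A *configuration* for node $j$ is a pair $(O,S)$ with $j\in O\subseteq V$ and $S\subseteq O\setminus\{j\}$. Consider the linear least squares estimate of $y_j(t)$ from $y_S(t)$ and the strict past of $y_O$. Its error is $b(z)y$ for a unique causal row $b$, which vanishes outside $O$ [3, Prop. II.2].

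*Definition 3 (Tests):* For an ordered pair $(i,j)$:

- Test 1 passes if $b_i(\infty)=0$ for some configuration for $j$ with $i\in S$.
- Test 2 passes if $b_i=0$ for some configuration for $j$ with $i\in O\setminus S$.

The MD algorithm omits the link $\{i,j\}$ exactly when Test 1 passes and Test 2 passes for both $(i,j)$ and $(j,i)$. The *full-past algorithm* applies the same rule using only configurations with $O=V$.

Test 1 is symmetric in $i$ and $j$, because it asks whether a partial covariance of $y_i(t)$ and $y_j(t)$ vanishes. We claim no novelty for the full-past variant. Testing contemporaneous relations given the entire past goes back at least to [11], and we understand the Granger-embedding version of MD in [5] to be of this form.

*Definition 4 (Sound method):* A map from spectra to undirected graphs is sound if, for every admissible network, it returns a subgraph of that network's skeleton.

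## III. MAIN RESULTS

*Problem:* Given $G$, find the links that a sound method can detect in every network of $\mathcal N(G)$ in which they are present. Find also the links that MD detects in every such network.

The answers use the following two notions.

*Definition 5 (Maskable arrow):* An arrow $i\to j$ is maskable if at least one of the following holds.

- (a) A path in $F-i$ joins $j$ to another child of $i$.
- (b) An instantaneous arrow leaves $i$, and a path of length at least two in $F$ joins $j$ to $i$.
- (c) Some cycle of $F-i$ has one arrow entering $j$ and one arrow leaving $j$.

*Definition 6 (Bypass):* A bypass of $i\to j$ is a path from $i$ to a node $d$, other than the arrow $i\to j$ itself, such that:

1. no arrow of the path leaves $j$, and its last arrow enters $d$;
2. either $d=j$, or an instantaneous chain that does not use $j\to i$ leads from $j$ to $d$.

Both properties persist when arrows are added or made single-headed. We first locate the noises that can appear in a Wiener error, which gives all the positive results. We then construct indistinguishable networks.

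### A. Support of the Wiener Error

Fix an admissible network and a configuration for $j$. Put $c=b(I-H)^{-1}$, so that the error is $by=ce$ and

$$b_i=c_i-\sum_l c_lH_{li}.\tag{1}$$

*Lemma III.1:* The row $c$ is the unique minimizer of $\|ce\|^2=\sum_k\|c_ke_k\|^2$ among the causal rows for which $b=c(I-H)$ satisfies $b_j(\infty)=1$ and

$$b_k=0\ \ (k\notin O),\qquad b_k(\infty)=0\ \ (k\in O\setminus(S\cup\{j\})).\tag{2}$$

Consequently, as long as the network stays admissible, $c$ does not depend on the strictly causal part of column $k$ of $H$ for $k\in O$. For $k\in S$, it does not depend on column $k$ at all.

*Proof:* The constraints describe exactly the errors of the allowed estimators, and $b$ is causal if and only if $c$ is. The stated parts of $H$ occur in neither the objective nor the constraints. ∎

Let $T$ consist of $S\cup\{j\}$ and the instantaneous ancestors of these nodes. Call an arrow $k\to l$ of the network *open* if $k\notin S\cup\{j\}$ and one of the following holds:

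- $k\notin O$;
- the arrow is instantaneous and $l\in T$.

The open arrows, with directions ignored, partition $V$ into components. A component is *fed* if it contains an instantaneous child of $j$ that lies in $T$. Let $Y$ be the union of the fed components and the component of $j$.

*Lemma III.2 (Support):*

1. The row $c$ vanishes outside $Y$.
2. If the component of $j$ is not fed, then $c_j(\infty)>0$.
3. Every fed component contains a node of $S$ that is an instantaneous descendant of $j$.

Part 1 is a separation statement in the spirit of [6], [12]. Part 2 is what rules out cancellation for all parameter values.

*Proof:* Let $\mathcal L$ be the real vector space of causal rows satisfying (2). For $c'\in\mathcal L$, define

$$\lambda(c')=c'_j(\infty)-\sum_lc'_l(\infty)H_{lj}(\infty).$$

For $k\notin T$, (2) gives $c'_k(\infty)=\sum_lc'_l(\infty)H_{lk}(\infty)$, and all instantaneous children of $k$ lie outside $T$. Since $F$ is acyclic, induction shows that $c'(\infty)$ vanishes outside $T$.

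Hence the nonzero terms of each constraint in (2) belong to a single component. The restriction $c'^Z$ of $c'$ to a component $Z$, extended by zero, therefore belongs to $\mathcal L$.

The row $c'-\lambda(c')c$ is a feasible direction at the minimizer. Thus

$$\langle ce,c'e\rangle=\|ce\|^2\lambda(c')\qquad(c'\in\mathcal L).\tag{3}$$

Taking $c'=c^Z$ gives $\|c^Ze\|^2=\|ce\|^2\lambda(c^Z)$. If $Z$ is not fed, then $\lambda(c^Z)$ equals $c_j(\infty)$ when $j\in Z$, and zero otherwise. This proves part 1.

Now let $Z$ contain $j$ and not be fed. Row $j$ of $(I-H)^{-1}$ belongs to $\mathcal L$, and by recursiveness its $j$th entry equals one at infinity. Its restriction to $Z$ therefore has $\lambda=1$. By (3), $c^Z\ne0$, and so $c_j(\infty)=\|c^Ze\|^2/\|ce\|^2>0$.

For part 3, start at the child of $j$ and follow an instantaneous chain to its first node in $S\cup\{j\}$. All arrows of this chain are open. By recursiveness it does not end at $j$. ∎

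*Corollary III.3:* With configurations restricted to $O=V$, Test 2 passes for $(i,j)$ if $H_{ji}=0$, and Test 1 passes if $H_{ji}(\infty)=H_{ij}(\infty)=0$. In particular, both algorithms are sound. For MD, this is the guarantee of [3].

*Proof:* Let $S$ contain the instantaneous parents of $j$ and none of its instantaneous descendants. Then $Y=\{j\}$, so $b_i=-c_jH_{ji}$. For Test 2, let $S$ be exactly the set of instantaneous parents. For Test 1, name the nodes so that $i$ is not an instantaneous descendant of $j$, and add $i$ to that set. ∎

*Proposition III.4 (Detection):* Let $i\to j$ be an arrow of an admissible network. Consider a configuration for $j$ with $i\in S$ if $H_{ji}(\infty)\ne0$, and with $i\in O\setminus S$ otherwise. Then

$$b_i=-c_jH_{ji}\quad\text{and}\quad c_j(\infty)>0\tag{4}$$

in each of the following cases.

1. $O=V$, the arrow is not maskable, and there is no instantaneous chain $j\to i\to k$.
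2. $H_{ij}(\infty)=0$ and the arrow has no bypass.

*Proof:* The arrow $i\to j$ is not open. Let $D$ consist of $i$ and its children, and suppose that (4) fails. By (1) and Lemma III.2,

$$D\setminus\{j\}\text{ meets the component of }j,\quad\text{or}\quad D\text{ meets a fed component}.\tag{5}$$

*Case 1.* All open arrows are instantaneous, and $Y\subseteq T$. The set $Y$ is connected by open arrows and instantaneous arrows leaving $j$.

Suppose $i\in Y$. Then an instantaneous arrow leaves $i$, because either $i\to j$ is one or $i\in T\setminus(S\cup\{j\})$. A connecting path from $j$ to $i$ is either the arrow $j\to i$ or has length at least two. This gives a chain $j\to i\to k$ or pattern (b).

Suppose $i\notin Y$. If $Y$ contains a child of $i$ other than $j$, we have (a). Otherwise, by (5), the component of $j$ is fed. An open path from $j$ to an instantaneous child $l$ of $j$ begins with an arrow entering $j$. It has length at least two, since $F$ is acyclic. Adding $j\to l$ gives (c). Each alternative contradicts the hypothesis.

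*Case 2.* Let $k\in D$ be a node given by (5). In the first alternative put $d=j$. In the second, let $d$ be the node given by Lemma III.2(3). Then $d\ne i$, because $i\in S$ only when $i$ is an instantaneous parent of $j$.

Take an open path from $k$ to $d$, possibly trivial. If it contains $i$, keep the part from $i$ onward. Otherwise prefix the arrow $i\to k$. No open arrow leaves $j$ or $d$, so the resulting path meets both conditions of Definition 6. It is not the arrow $i\to j$, since that arrow is not open and $k\ne j$ when $d=j$. It is therefore a bypass, a contradiction. ∎

### B. The Limit for All Sound Methods

A *static* network is $y=By+e$ with $B$ constant and $e$ white. For $O=V$, its row $c$ is a constant row $q$, and $qe(t)$ is the error of regressing $y_j(t)$ on $y_S(t)$.

*Lemma III.5:* Consider a static network with arbitrary positive noise variances.

1. Suppose its arrows form a path from $j$ to $k\ne j$, with unit gains, and $S$ is the set of sinks of the path other than $j$. Then $q_j>0$ and $q_k\ne0$.
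2. Suppose its arrows form a cycle with one arrow entering $j$ and one leaving $j$. Give the latter gain $h$ and the others gain one, and let $S$ be the set of sinks of the cycle. Then $q_j=0$ for some $h\ne0$.

*Proof:* See Appendix A. ∎

The next lemma is the familiar reordering of a recursive autoregression [13], with a check of admissibility.

*Lemma III.6 (Reordering):* Let $H=B+\delta N/z$, where $B$ and $N$ are constant and the graph of $B$ is acyclic. Let $e$ be white, with uncorrelated components of positive variance. Fix an ordering of $V$. Let $b^{(k)}$ be the error row for node $k$ when $O=V$ and $S$ is the set of predecessors of $k$.

For all small $\delta$, the network is admissible and $b^{(k)}=q^{(k)}(I-H)$, where $q^{(k)}$ is computed in the static network $B$. Moreover, the $b^{(k)}$ are the rows of $I-H'$ for an admissible network with the same outputs.

*Proof:* At $\delta=0$, all principal minors of $I-H$ equal one. For small $\delta$, they have no zeros in $|z|\ge1$. The formula for $b^{(k)}$ then follows from Lemma III.1.

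The processes $e'_k=q^{(k)}e$ are white, nonzero, and mutually uncorrelated, since they arise by Gram–Schmidt orthogonalization. They satisfy $y=H'y+e'$. The matrix $I-H'(\infty)$ is unit triangular in the chosen ordering, and $H'-H'(\infty)$ is a constant matrix times $\delta/z$. The same argument about minors applies to $H'$. ∎

*Theorem III.7 (Exact limit of link detection):* For a link of a recursive graph $G$, the following are equivalent.

1. No arrow of the link is maskable.
2. The full-past algorithm detects the link in every network of $\mathcal N(G)$ that has it.
3. Some sound method detects the link in every network of $\mathcal N(G)$ that has it.

If these conditions fail, some network of $\mathcal N(G)$ with the link has the same outputs as an admissible network without it. Both can be taken with white noise and at most one lag.

*Proof:* Assume 1, and take a network of $\mathcal N(G)$ with the link. Name its ends so that $H_{ji}\neq0$ and $H_{ij}(\infty)=0$. By Proposition III.4(1), Test 1 fails if $H_{ji}(\infty)\ne0$, and Test 2 fails otherwise. This proves 2, which implies 3 by Corollary III.3.

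It remains to construct the two networks when $i\to j$ is maskable. All noise variances are one, and all unspecified entries of $B$ and $N$ are zero.

*Pattern (a).* Put unit gains on the path from $j$ to the other child $k$. Take $S$ and $q$ from Lemma III.5(1), and set

$$N_{ki}=q_j,\qquad N_{ji}=-q_k.\tag{6}$$

*Pattern (b), with (a) failing.* The path from $j$ to $i$ contains no child of $i$ other than $j$, so its last arrow enters $i$. Suppose first that there is an instantaneous arrow $i\to k$ with $k\ne j$. Append it to the path, put unit gains on the result, and again use Lemma III.5(1) and (6).

*Pattern (c).* Take $B$ and $S$ from Lemma III.5(2), and set $N_{ji}=1$.

In these three constructions $i\notin S$, $N_{ji}\ne0$, and $\sum_lq_lN_{li}=0$. Also, columns $i$ and $j$ of $I-B$ have disjoint supports. Apply Lemma III.6 with $\delta\ne0$, placing $S$ first, $j$ next, and $i$ last.

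The constant term of $b^{(j)}_i$ vanishes by (2). Its remaining term is $-(\delta/z)\sum_lq_lN_{li}=0$. Thus $H'_{ji}=0$.

For the last node $i$, the only constraint in Lemma III.1 is the normalization. Hence $q^{(i)}$ is proportional to the transpose of column $i$ of $I-B$. Column $j$ of $N$ is zero, so the disjoint supports give $b^{(i)}_j=0$. Thus $H'_{ij}=0$.

The only case left is pattern (b), with (a) failing and $i\to j$ itself instantaneous. Apply Lemma III.5(1) to the path from $j$ to $i$. Now $i\in S$, so adding the gain $B_{ji}=q_i/q_j\ne0$ leaves $q$ unchanged by Lemma III.1. By (1), $b_i=0$. Apply Lemma III.6 with $N=0$, placing $S$ first and $j$ next. Then $H'_{ji}=0$. Also $H'_{ij}=0$, because the new network is static and $i$ precedes $j$.

A sound method must omit the link on the common spectrum, so 3 fails. ∎

*Observation 1:* With Gaussian noise, the two networks have the same law. Any procedure, on a record of any length, therefore detects the true link exactly as often as it reports the false one.

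The constructions above leave some arrows of $G$ unused, as Definition 2 permits. The orientation of arrows, which is the second output of MD, has an exact limit that does not need this freedom.

*Theorem III.8 (Exact limit of orientation):* For an arrow $i\to j$ of a recursive graph $G$, the following are equivalent.

1. The arrow is double-headed and not maskable, and $G$ has no instantaneous chain $j\to i\to k$.
2. For every admissible network with perfect representation $G$, all admissible networks with the same spectrum have $H'_{ji}\ne0$.

When they hold, the full-past version of Test 2 certifies the arrow.

*Proof:* See Appendix B. ∎

In particular, no single-headed arrow can be oriented for all dynamics, whatever graph surrounds it.

## IV. THE EXACT GUARANTEE OF THE MD ALGORITHM

MD also tries configurations that omit the past of some processes. These give a true link more ways to pass the tests.

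*Theorem IV.1 (False negatives of MD):* For a link of a recursive graph $G$, MD detects the link in every network of $\mathcal N(G)$ that has it if and only if no arrow of the link has a bypass.

*Proof:* Suppose there is no bypass. In a network with the link, name its ends so that $H_{ji}\ne0$ and $H_{ij}(\infty)=0$. By Proposition III.4(2), Test 1 or Test 2 fails. The converse is proved in Appendix C. ∎

Call a method *exact on $G$* if it returns the true skeleton of every network in $\mathcal N(G)$.

*Corollary IV.2:*

1. A sound method that is exact on $G$ exists if and only if $F$ is a forest and, for every node $i$:
   - no two children of $i$ are connected in $F-i$;
   - if an instantaneous arrow leaves $i$, then each child of $i$ in the same tree of $F$ is adjacent to $i$ in $F$.
2. Such a method exists whenever the skeleton is a forest. For even $n$, it also exists for a graph with complete skeleton and $n/2$ single-headed arrows.
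3. If MD is exact on $G$, then $G$ has at most $3(n-1)/2$ links. This bound is attained for odd $n$.

*Proof:* An arrow on a cycle of $F$ satisfies (b). If $F$ is a forest, then (c) is impossible, and the two listed conditions say that (a) and (b) never occur. This proves part 1.

Each pattern requires a cycle in the skeleton, which settles forests. For the complete skeleton, divide the nodes into pairs and put one single-headed arrow inside each pair. Join any two pairs $\{u,u'\}$ and $\{v,v'\}$ by the double-headed loop $u\to v\to u'\to v'\to u$. The conditions of part 1 hold.

For part 3, consider a two-connected block of the skeleton with $r\ge3$ nodes. Suppose a node $j$ has two parents $i$ and $v$ in the block. A path from $i$ to $v$ avoiding $j$, followed by $v\to j$, is then a bypass. So each node has at most one parent in the block, and the block has at most $r\le3(r-1)/2$ links. A block with two nodes also has at most $3(r-1)/2$ links. The numbers $r-1$ sum to at most $n-1$, which gives the bound.

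Equality holds for directed triangles of double-headed arrows that share one node. That graph has no bypass. ∎

## V. EXAMPLES

Noises are white with unit variance unless stated otherwise.

*Example 1 (A bridge hidden from every sound method):* For any nonzero causal $H_{31}$, let

$$y_1=e_1,\quad y_2=e_2,\quad y_3=H_{31}y_1+y_2+e_3,\quad y_4=2y_3-y_2+e_4.$$

The same outputs satisfy

$$y_4=2H_{31}y_1+e_4',\qquad y_3=\tfrac12y_4+e_3',\qquad y_2=y_3-\tfrac13y_4-\tfrac13H_{31}y_1+e_2'.$$

Here $e_4'=e_2+2e_3+e_4$, $e_3'=(e_2-e_4)/2$, and $e_2'=(e_2-e_3+e_4)/3$ are mutually uncorrelated. The second network is acyclic and lacks the link $\{1,3\}$. That link lies on no cycle of the first network, and its gain and order are arbitrary. This is pattern (c).

The same pattern affects the arrow $2\to3$ in the benchmark of [3, Sec. V]. Three more links of that graph form a cycle of $F$. Thus $\{2,4\}$ is its only link that can be guaranteed for all dynamics.

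*Example 2 (MD fails on a tree):* For any nonzero strictly causal $H_{21}$, let $y_1=e_1$ and

$$y_2=H_{21}y_1+z^{-1}y_3+e_2,\qquad y_3=H_{32}y_2+e_3,\qquad y_4=(1+z^{-1})y_3+e_4.$$

Give $e_4$ the spectrum $3-z-z^{-1}$, and put $H_{32}=z[1-(1+\frac1{2z})^{10}]$. The loop is stable, and $H_{32}(\infty)=-5$. The process

$$\nu=y_4-(1+z^{-1})H_{32}y_2=(1+z^{-1})e_3+e_4$$

is white with variance 5. It is orthogonal to the strict past of $y_1$, $y_2$, and $y_4$. Moreover, $\langle\nu,y_4\rangle=5-5\langle\nu,y_2\rangle=0$.

Hence $\nu/5$ is the error for node 2 with $O=\{1,2,4\}$ and $S=\{4\}$. It does not use $y_1$, so by Corollary III.3 MD omits $\{1,2\}$. The skeleton is a path, on which the full-past algorithm is always exact.

*Example 3 (MD misses every link of a strictly causal network):* Let $m\ge5$, with indices modulo $m$. Take uncorrelated white sources $u_1,\dots,u_m$ of unit variance, and let

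$$w_j(t)=\sum_ia_{ji}u_i(t-1)+e_j(t),$$

where $a_{ji}=2$ for $i\in\{j,j+1\}$ and $a_{ji}=1$ otherwise.

For every $(j,i)$ there are $l\ne j$ and $k\ne i$ with $a_{lk}=1$ and $a_{jk}a_{li}=2a_{ji}$:

- if $i=j$, take $(l,k)=(j-1,j+1)$;
- if $i=j+1$, take $(l,k)=(j+1,j)$;
- otherwise take $k=j$ and $l\notin\{i-1,i,j-1,j\}$.

Let $O$ consist of $w_j$, $w_l$, and all sources except $u_k$, and let $S=\{w_l\}$. The vectors $(u(t-1),w(t))$ are uncorrelated over time. In the estimate of $w_j(t)$, the only possible term in $u_i$ therefore has coefficient

$$a_{ji}-\frac{a_{jk}a_{lk}a_{li}}{1+a_{lk}^2}=0.$$

So MD returns the empty graph, while Granger causality recovers all $m^2=n^2/4$ arrows.

*Example 4 (Every sound method misses every link):* Let $R$ be the symmetric $6\times6$ matrix with zero diagonal and ones elsewhere in its first row. Among the other five indices, put $+1$ on the edges of a pentagon and $-1$ on its diagonals. Then $R^2=5I$, so $I+R/3$ is positive definite. Let $y$ be white with this covariance.

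Fix $i\ne j$, and change the signs of the variables so that row $i$ of $R$ is nonnegative. By orthogonality of the rows, the positive entries among the other five nodes again form a pentagon. Let $k$ and $l$ be the neighbors of $j$ in it, so that $R_{kl}=-1$. The partial covariance of $y_i$ and $y_j$ given $y_k,y_l$ is

$$\frac13-\frac{2/9}{1-1/3}=0.$$

An ordering that starts with $k,l,i,j$ thus gives a static network without $\{i,j\}$. Every sound method must return the empty graph, although every two outputs are correlated.

## VI. CONCLUSION

For recursive linear networks, three graphical patterns determine which links can be guaranteed without false positives. The full-past tests attain this limit, so no other use of the spectrum can enlarge it. MD falls short of the limit, and bypasses describe exactly where.

The two skeleton theorems concern all networks represented by a graph. If the representation is required to be perfect, their conditions remain sufficient, but we do not claim that they are necessary. The orientation theorem is exact for perfect representations. All results are worst-case statements and are compatible with generic recovery.

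## APPENDIX

### A. Proof of Lemma III.5

*Part 1.* List $s_0=j$ and then the nodes $s_1,\dots,s_r$ of $S$ in their order along the path. Consecutive outputs in this list share exactly one noise, and other pairs share none. Their covariance matrix is therefore tridiagonal, with nonzero entries next to the diagonal. Up to sign, the corner entry of its inverse is the product of the superdiagonal entries divided by the determinant, so it is nonzero.

The regression error is proportional to the first row of the inverse applied to these outputs. It therefore contains $y_{s_r}$ with a nonzero coefficient. Since $e_k$ occurs only in $y_{s_r}$, we get $q_k\neq0$.

If $j$ is a sink, then $q_j=1$. Otherwise $y_j=e_j$, and $q_j\|e_j\|^2=\langle qe,y_j\rangle=\|qe\|^2>0$.

*Part 2.* Follow the arrows from $j$ to the first sink $d$. Put $C=S\setminus\{d\}$ and write $y_d=hy_j+v$. The variables $y_j$, $y_C$, and $v$ are the sinks of a static model on the other arc from $j$ to $d$, with an enlarged noise at $d$. They do not depend on $h$.

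Let $\nu$ be the error of regressing $v$ on $y_C$. The corner-entry argument gives $\langle\nu,y_j\rangle\ne0$. Set $h=-\|\nu\|^2/\langle\nu,y_j\rangle$. Then $\nu$ is orthogonal to $y_S$, and $y_j+\nu/h$ lies in the span of $y_S$. Hence $qe=-\nu/h$, which does not contain $e_j$. ∎

### B. Proof of Theorem III.8

Under condition 1, Proposition III.4(1) shows that the full-past Test 2 fails. The test depends only on the spectrum, so Corollary III.3 gives condition 2.

Now suppose condition 1 fails, and use unit noise variances. It suffices to find:

- a matrix $B$ that is nonzero exactly on the single-headed arrows;
- a matrix $N$ supported on $G$ and nonzero on all double-headed arrows, including self-loops;
- a set $S\not\ni i$ whose static row $q$ for node $j$ satisfies $\sum_lq_lN_{li}=0$.

Indeed, $G$ is then the perfect representation of $B+\delta N/z$ for small $\delta\neq0$. Lemma III.6, with $S$ first and $j$ next, gives $H'_{ji}=0$.

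*The arrow is single-headed.* Take any such $B$, and $S=\emptyset$. Then $q_j=1$. The entry $N_{ji}$ is unrestricted, so we can solve for it. From now on, the arrow is double-headed.

*Pattern (a), pattern (b), or a chain $j\to i\to k$ occurs.* Then $F$ contains a path from $j$ to a child $k\ne j$ of $i$ that does not have $i$ as a sink. For (a) this is immediate. If (a) fails, append the instantaneous arrow leaving $i$ to the path from $j$ to $i$.

Lemma III.5(1) gives $S\not\ni i$ with $q_jq_k\ne0$. This persists when the other single-headed arrows receive small nonzero gains. Fix the other entries of $N$, and choose $N_{ki}\neq0$ so that $\sum_{l\ne j}q_lN_{li}\ne0$. Solving for $N_{ji}$ then gives a nonzero value.

*Only pattern (c) occurs.* Start from the cycle, the set $S$, and the gain $h$ of Lemma III.5(2). Let $a$ be column $j$ of $I-B$. Let $\Pi$ be the orthogonal projector onto the complement of the columns of $I-B$ indexed outside $S\cup\{j\}$. By Lemma III.1, $q^T$ is a positive multiple of $\Pi a$.

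The projector is continuous in $B$ and does not depend on $h$. Thus $(\Pi a)_j$ is affine in $h$. It has a nonzero root, and it is positive at $h=0$, where $q_j=1$. A nonzero root therefore persists when the other single-headed arrows receive small nonzero gains. At that root, $q_j=0$.

As in the proof of Proposition III.4(1), the absence of the other patterns implies that $Y$ contains neither $i$ nor any child of $i$ other than $j$. So $q$ vanishes at $i$ and at all its children, and any allowed $N$ works. ∎

### C. Proof of Necessity in Theorem IV.1

Let $\pi$ be a bypass of $i\to j$ ending at $d$. Let $K$ be the accompanying instantaneous chain from $j$ to $d$, which is trivial if $d=j$. If $i$ lies on $K$, then pattern (b) holds, and Theorem III.7 applies because MD is sound. So assume $i\notin K$.

We construct a network in $\mathcal N(G)$ with $H_{ij}=0$ and with $H_{ji}\ne0$ strictly causal, for which Test 2 passes. By Corollary III.3, MD then omits the link.

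*Step 1: Reducing the bypass.* If $\pi$ visits $j$ but does not begin with $i\to j$, cut it at $j$ and take $K$ trivial.

If now $d\ne j$, let $w$ be the first node of $\pi$, other than $j$, that lies on $K$. If $\pi$ arrives by an arrow entering $w$, cut both $\pi$ and $K$ at $w$. Otherwise $w\ne d$. In that case cut $K$ one arrow after $w$, and replace the part of $\pi$ after $w$ by that arrow.

Call the common endpoint $d$ again. Apart from $j$, the two paths now share either only $d$, or only their last arrow $w\to d$ with its ends. In the second case, both arrows of $\pi$ at $w$ leave $w$.

Obtain $P$ from $\pi$ by deleting $i$ if the first arrow leaves $i$, and let $k$ be the first node of $P$. Either $k=i$ is a sink of $P$, or $k$ is a child of $i$ and $i\notin P$. Let $O$ consist of $i$, $j$, and the sinks of $P$. Put $S=O\setminus\{i,j\}$.

*Step 2: The goal.* We build a network on $P\cup K$, in which no arrow leaves $i$, such that

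$$\begin{cases}c_j\text{ is a nonzero constant and }c_k\ne0,&\text{if }k\ne j,\\ c_j=0,&\text{if }k=j.\end{cases}\tag{7}$$

If $k=i$, then $c_i=b_i$ is strictly causal. Otherwise $i$ is isolated and $c_i=0$. We then add the following strictly causal entries:

- $H_{ji}=c_i/c_j$, if $k=i$;
- $H_{ji}=1/z$, if $k=j$;
- $H_{ki}=1/z$ and $H_{ji}=-c_k/(zc_j)$, otherwise.

Provided the result is admissible, Lemma III.1 shows that $c$ is unchanged, and (1) gives $b_i=0$.

Assign integer levels $\tau_l\le0$ to the nodes of $P$, strictly increasing along its arrows. Sinks have level zero, except that $\tau_i=-1$ when $k=i$.

*Step 3: No shared arrow.* Here $P\cup K$ is a path from $j$ to $k$ if $k\ne j$, and a cycle as in Lemma III.5(2) if $k=j$. Take the static gains of that lemma. Give the nodes of $K$ level zero, and multiply the gain of each arrow $l\to l'$ by $z^{\tau_l-\tau_{l'}}$. Only arrows of $K$ remain instantaneous.

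The vectors $x(t)$ with entries $x_l(t)=y_l(t+\tau_l)$ are uncorrelated copies of the static model. From copy $t$, the configuration observes exactly the sinks other than $j$. Hence $c_l=q_lz^{\tau_l}$, and (7) follows.

The completed network has a single cycle, and $d$ is a sink of it. There is no directed loop, so the network is admissible.

*Step 4: A shared arrow $w\to d$.* Put $m=-\tau_w\ge1$. Give each arrow $l\to l'$ of $P$ the transfer function $z^{\tau_l-\tau_{l'}}$, except that $H_{dw}=z^{-m}+\mu$. Give the first arrow of $K$ a causal transfer function $A(z)$ with $A(\infty)=h$, and give its other arrows before $w$ gain one. All noises except $e_d$ are white with unit variance. We choose $\mu$, $A$, and the spectrum of $e_d$ below.

Let $y^0$ be the outputs obtained with $A=0$. The variables $x_l(t)=y^0_l(t+\tau_l)$, for $l\in P\setminus\{d\}$, form uncorrelated copies of a static path model from $w$ to $k$. Furthermore,

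$$y_d^0(t)=x_w(t)+\mu x_w(t+m)+e_d(t).$$

For $l\in O$, the difference $y_l-y_l^0$ is a causal function of $y_j$. It is strictly causal except at $d$, where its feedthrough is $\theta=h\mu$. For an admissible choice of $A$, the processes $y_j$ and $y_j^0$ have the same past.

Let $C$ be the set of sinks of $P$ other than $j$ and $d$. The required error is therefore that of estimating $y^0_j(t)$ from $\theta y_j^0(t)+y_d^0(t)$ and the space

$$M=\overline{\operatorname{span}}\{x_C(s):s\le t;\ \ y_j^0(s),\,y_d^0(s):s<t\}.$$

Let $\zeta(t)$ be the error of regressing $x_w(t)$ on $x_C(t)$, and let $\sigma^2>0$ be its variance. Choose $0<\mu<1/(2\sigma^2)$, and give $e_d$ the positive spectrum $1-\mu\sigma^2(z^m+z^{-m})$. Define

$$\nu=\zeta(t)+\mu x_w(t+m)+e_d(t).$$

Then $y_d^0(t)-\nu\in M$. Also $\nu\perp M$, since the only inner product that does not vanish term by term is

$$\langle\nu,y_d^0(t-m)\rangle=\mu\sigma^2-\mu\sigma^2=0.$$

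Suppose $k\ne j$. Then $y_j^0(t)=e_j(t)$ is orthogonal to $M$ and to $\nu$, so the error is

$$\frac{\|\nu\|^2e_j(t)-\theta\nu}{\|\nu\|^2+\theta^2}.$$

By Lemma III.5(1), applied to the path from $w$ to $k$, the noise $e_k$ occurs in $\zeta$ and hence in $\nu$. So (7) holds for every $h\ne0$. Take $A=h$. The completed network has at most one directed loop, which passes through $i\to j$. Its gain is $O(h^2)$ uniformly on $|z|\ge1$, so the network is admissible for small $h$.

Suppose $k=j$. Then $y_j^0=x_j$. By Lemma III.5(1), $x_j$ has a nonzero coefficient in the regression of $x_w$ on $x_C$ and $x_j$. Thus $\langle\nu,x_j(t)\rangle=\langle\zeta(t),x_j(t)\rangle\ne0$. Choose $h$ so that

$$\theta=-\frac{\|\nu\|^2}{\langle\nu,x_j(t)\rangle}.$$

Then $\nu$ is orthogonal to $\theta x_j(t)+y_d^0(t)$ as well as to $M$, and $x_j(t)+\nu/\theta$ lies in their joint span. The error is therefore $-\nu/\theta$. It does not contain $e_j$, which proves (7).

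In this last case a directed loop exists only if the part of $P$ from $w$ to $j$ is a chain. Its gain is then $z^{-m}A$. Choose an integer $r>|h|$ and set

$$A(z)=z^m\left[1-\left(1-\frac{h}{r}z^{-m}\right)^{r}\right].$$

This is a polynomial in $1/z$ with $A(\infty)=h$. The function $1-z^{-m}A=(1-hz^{-m}/r)^r$ has no zeros in $|z|\ge1$, so the network is admissible. ∎
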